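# Provisioning a Tree VPN: A Short Rounding Proof for Connected Facility Location

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of terminals, each with limits on what it may send and receive, wants to reserve bandwidth on a tree as cheaply as possible. Gupta, Kleinberg, Kumar, Rastogi and Yener approximated this problem through a rounding theorem for Connected Facility Location. Their theorem rounds a linear programming relaxation with a loss of a factor 12 (their proof gives about 10.66), or 9.002 when facilities can be opened anywhere at no cost.

We give a short, deterministic and self-contained proof of this theorem, for the same relaxation, with factors 9 and 4. If the fractional solution fully opens the root, the factor 9 improves to 5. The proof rests on an upper and a lower bound for one minimum spanning tree. As consequences we obtain a 5-approximation for Connected Facility Location and a 4-approximation for the asymmetric tree VPN problem without edge capacities.

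## 1 Introduction

Suppose that some nodes of a shared network must reserve bandwidth before they know who will talk to whom. In the model of Duffield et al. [4], the network is a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$ and no edge capacities. Each terminal $j$ in a set $W\subseteq V$ declares finite bounds $b_{out}(j),b_{in}(j)\ge 0$ on the total traffic it sends and receives. A traffic matrix is *valid* if it obeys these bounds. The problem $AsymT$ asks for a tree containing $W$, with enough bandwidth on each edge to carry every valid matrix. A unit of bandwidth on $e$ costs $c_e$, and the total cost is to be minimized.

Gupta et al. [9] reduced $AsymT$ to *Connected Facility Location* (CFL), a problem introduced by Karger and Minkoff [14]. In CFL one opens facilities, assigns clients to them, and also pays for a tree joining the open facilities. The main approximation theorem of [9], Theorem 2.6 there, rounds a linear relaxation of CFL.

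The difficult part of their proof is the tree. They filter and rescale the fractional solution, contract groups of facilities into supernodes, and round a fractional Steiner tree in the contracted graph. Undoing the contractions breaks this tree into pieces, and a charging argument pays for reconnecting them.

**Our results.** We prove the rounding theorem without these steps. The loss is a factor of 9 in general, 5 if the root of the relaxation is fully open, and 4 if all opening costs are zero. One algorithm gives all three bounds.

Let $Z$ be the length of the fractional tree, and let $C_j$ be the fractional assignment distance of client $j$. We greedily choose a set $H$ of *hubs*, consisting of the root and a set $R$ of clients. Each $h\in R$ is more than $4C_h$ away from every other hub. The minimum spanning tree on the hubs then satisfies

$$4\sum_{h\in R}C_h\;\le\;\operatorname{mst}(H)\;\le\;2Z+2\sum_{h\in R}C_h .$$

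The left inequality holds because the hubs are far apart, and the right one holds for any set of clients. Together they give $\operatorname{mst}(H)\le 4Z$. When facilities are free, this is the whole proof. Otherwise we move each hub to a facility and bound the cost of the move by averaging. The only outside facts used in the rounding proof are Markov's inequality and the correctness of Kruskal's algorithm.

For completeness we also prove the reduction from $AsymT$ to CFL. The results of [9] on hardness, non-tree solutions and capacities are not treated here.

**Connections to Related Work.** With general opening costs, Hasan, Jung and Chwa [12] improved the LP rounding to a factor of 8.29. Primal-dual algorithms were given by Swamy and Kumar [17], with ratio 8.55 (4.55 for free facilities), and by Jung, Hasan and Chwa [13], with ratio 6.55. Contraction into supernodes also appears in later rounding work, such as that of Chakrabarty and Swamy [2]. Our algorithm changes neither the graph nor the fractional solution, and it maintains no dual variables.

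The simplest earlier analysis we know is that of the sampling algorithm of Gupta, Kumar and Roughgarden [10], which has ratio 3.55. It assumes free facilities and compares with the integer optimum, so it does not give the rounding theorem. Gupta, Srinivasan and Tardos [11] and Williamson and van Zuylen [18] derandomized it using the relaxation. The latter obtain the factor 4, so that constant is not new. Their route needs the Steiner tree LP bound, the sampling analysis and a derandomization. For the same factor we need only a variant of the first, which we prove. With opening costs, sampling achieves ratios 4 [5] and 3.19 [8]. These are better than ours, but they are measured against the integer optimum and use approximation algorithms for facility location and Steiner tree as subroutines.

Our ingredients are classical. The greedy rule with radius $4C_j$ is the consolidation step of Charikar, Guha, Tardos and Shmoys [3] for $k$-median. Paying for facilities out of disjoint balls goes back to Lin and Vitter [15] and Shmoys, Tardos and Aardal [16]. The upper bound on $\operatorname{mst}(H)$ extends the factor-2 bound for the Steiner tree relaxation [6], and we prove it by the moat-growing argument of [1, 7]. What we add, and have not found in earlier work, is to accept an additive error in that bound and let the separation of the hubs absorb it.

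## 2 Tree Solutions

We first state the reduction to CFL and then prove the rounding theorem. Throughout, $c_{uw}$ is the shortest-path distance in $G$, and $c(u,K)=\min_{w\in K}c_{uw}$. We write $\operatorname{mst}(H)$ for the length of a minimum spanning tree on $H\subseteq V$ under these distances. The set of edges with exactly one end in $S$ is $\delta(S)$, and expressions such as $z(\delta(S))$ and $d(K)$ denote sums.

### 2.1 The Asymmetric Case: $AsymT$

**Definition 2.1** *An instance of CFL consists of a connected graph $G=(V,E)$ with lengths $c_e\ge0$, clients $D\subseteq V$ with demands $d_j\ge 0$, an opening cost $f_i\ge 0$ for each $i\in V$, and a number $M\ge 0$. A solution opens a set $O\subseteq V$, assigns each client $j$ to some $i(j)\in O$, and buys a tree $T$ containing $O$. Its cost is*

$$\sum_{i\in O}f_i+\sum_{j\in D}d_j\,c_{i(j)j}+M\sum_{e\in T}c_e .$$

The following reduction is due to [9]. A short proof is given in the Appendix.

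**Lemma 2.2** *Given an instance of $AsymT$, form the CFL instance with*

$$D=W,\qquad d_j=b_{in}(j)+b_{out}(j),\qquad M=\min\{b_{in}(W),b_{out}(W)\},\qquad f\equiv 0 .$$

*A solution of either instance can be converted in polynomial time into a solution of the other of no greater cost.*

### 2.2 Approximation algorithms for CFL

Fix a root $v\in V$. The relaxation of [9] is

$$\min\quad \sum_{i\in V}f_iy_i+\sum_{j\in D}d_j\sum_{i\in V}c_{ij}x_{ij}+M\sum_{e\in E}c_ez_e \tag{LP1}$$

subject to $x,y,z\ge0$ and

$$\sum_{i\in V}x_{ij}=1\qquad\text{for all } j\in D, \tag{2.1}$$

$$x_{ij}\le y_i\qquad\text{for all } i\in V,\ j\in D, \tag{2.2}$$

$$\sum_{i\in S}x_{ij}\le z(\delta(S))\qquad\text{for all } S\subseteq V\setminus\{v\},\ j\in D. \tag{2.3}$$

Any CFL solution whose tree contains $v$ gives a 0-1 solution of the same cost. For a feasible $(x,y,z)$, put

$$C_j=\sum_i c_{ij}x_{ij},\qquad F=\sum_i f_iy_i,\qquad A=\sum_j d_jC_j,\qquad Z=\sum_e c_ez_e,$$

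so that its value is $F+A+MZ$.

**Theorem 2.3** *Any feasible solution of (LP1) can be rounded, in deterministic polynomial time, to an integer solution of cost at most*

* *(a) $4A+4MZ$, if all $f_i=0$;*
* *(b) $2F+5A+5MZ$, if $y_v=1$;*
* *(c) $3F+9A+6MZ$, in every case.*

Parts (c) and (a) imply the two assertions of Theorem 2.6 of [9].

**Proof:** We group the clients around hubs, join the hubs by a spanning tree, and move each hub to its best facility.

**Clustering:** Start with $v$ as the only hub, and with an empty cluster $D_v$. Scan the clients in nondecreasing order of $C_j$. If some current hub $h$ has $c_{jh}\le 4C_j$, put $j$ in the cluster $D_h$ of one such hub. Otherwise make $j$ a new hub, with $D_j=\{j\}$.

Let $H$ be the final set of hubs and let $R=H\setminus\{v\}$. Every client $j$ is within $4C_j$ of its hub, and $C_h\le C_j$ whenever $h\in R$ and $j\in D_h$. Moreover,

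$$c_{hh'}>4C_h\qquad\text{for all } h\in R \text{ and } h'\in H\setminus\{h\}. \tag{2.4}$$

If $h'$ became a hub before $h$, this is the rule itself. If it became one later, then $c_{hh'}>4C_{h'}\ge 4C_h$.

**Picking the facilities:** For each hub $h$ with a nonempty cluster, open a facility $i_h$ attaining

$$g_h=\min_{i\in V}\Big[f_i+\big(M+d(D_h)\big)\,c_{ih}\Big],$$

and assign all of $D_h$ to it. If $D_v$ is empty, set $g_v=0$. Buy a shortest path for each edge of a minimum spanning tree on $H$, and a shortest path from each $i_h$ to $h$. The union of these paths is connected and contains $v$ and all open facilities. Keep a spanning tree of it.

A client $j\in D_h$ travels at most $4C_j+c_{i_hh}$. Hence the solution costs at most

$$4A+M\operatorname{mst}(H)+\sum_{h\in H}g_h. \tag{2.5}$$

**The Steiner tree:** The next claim uses nothing about how the hubs were chosen.

**Claim 2.4** $\operatorname{mst}(H)\le 2Z+2\sum_{h\in R}C_h$.

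**Proof:** For $t\ge0$, join two hubs if their distance is at most $2t$, and let $k(t)$ be the number of components. By Kruskal's algorithm, a minimum spanning tree on $H$ has exactly $k(t)-1$ edges longer than $2t$. Also put $p_h(t)=\sum_{i:\,c_{ih}>t}x_{ih}$ for $h\in R$. Then

$$\int_0^\infty (k(t)-1)\,dt=\tfrac12\operatorname{mst}(H),\qquad \int_0^\infty p_h(t)\,dt=C_h .$$

The *region* of a component $K$ is $\{u\in V:c(u,K)\le t\}$. Different components have disjoint regions, so $k(t)-1$ regions avoid $v$. For each such region $S$, choose a hub $h\in R$ from its component. Since $S$ contains every vertex within $t$ of $h$, constraints (2.1) and (2.3) give $1-p_h(t)\le z(\delta(S))$. Summing over these regions,

$$k(t)-1\;\le\;\sum_{h\in R}p_h(t)+\sum_{e\in E}z_e\,n_e(t), \tag{2.6}$$

where $n_e(t)$ is the number of regions $S$ with $e\in\delta(S)$.

Fix an edge $e=uw$. Put $a=c(u,H)$, $b=c(w,H)$ and $\tau=(a+b+c_e)/2$. Since $|a-b|\le c_e$, we have $\tau\ge\max\{a,b\}$. The vertex $u$ lies in no region when $t<a$, and $w$ lies in none when $t<b$. When $t\ge\tau$, the hubs nearest to $u$ and $w$ are within $2t$ of each other, so $u$ and $w$ lie in the same region and $n_e(t)=0$. Therefore

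$$\int_0^\infty n_e(t)\,dt\le(\tau-a)+(\tau-b)=c_e .$$

Integrating (2.6) proves the claim. ∎

Root the minimum spanning tree on $H$ at $v$. By (2.4), the edge from $h\in R$ to its parent is longer than $4C_h$. Thus $4\sum_{h\in R}C_h\le\operatorname{mst}(H)$, and Claim 2.4 gives

$$\sum_{h\in R}C_h\le Z,\qquad \operatorname{mst}(H)\le 4Z. \tag{2.7}$$

If all $f_i=0$, the choice $i=h$ shows that every $g_h$ is zero. So (2.5) and (2.7) prove (a).

**Paying for the facilities:** Write $A_h=\sum_{j\in D_h}d_jC_j$. For $h\in R$, let $B_h=\{i:c_{ih}\le 2C_h\}$. By (2.4), these balls are pairwise disjoint and avoid $v$. By Markov's inequality, $\sum_{i\in B_h}x_{ih}\ge\frac12$. (If $C_h=0$, the sum is 1.)

To bound $g_h$, draw $i\in B_h$ with probability proportional to $x_{ih}$. By (2.2), each $i$ has probability at most $2y_i$. Also $\mathbb E[c_{ih}]\le C_h$, since we have discarded only distances above the mean. A minimum is at most an average, and $d(D_h)C_h\le A_h$, so

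$$g_h\le 2\sum_{i\in B_h}f_iy_i+MC_h+A_h .$$

Sum this over $h\in R$ and substitute in (2.5), using (2.7). The solution costs at most

$$2F+5A+5MZ+\big(g_v-2f_vy_v-A_v\big). \tag{2.8}$$

Since $g_v\le f_v$, this proves (b).

**The root:** The program (LP1) does not force $y_v=1$, so for (c) we need another bound on $g_v$. If $D_v$ is empty, then $g_v=0$ and we are done. Otherwise let $j$ be the first client placed in $D_v$, and draw $i\in V$ with probability $x_{ij}$.

By (2.2), $\mathbb E[f_i]\le F$. Next, $\mathbb E[c_{iv}]\le C_j+c_{jv}\le5C_j$, and $C_j$ is smallest in $D_v$, so $d(D_v)\,\mathbb E[c_{iv}]\le 5A_v$. Finally, apply (2.3) to the sets $S_t=\{u:c_{uv}>t\}$:

$$\mathbb E[c_{iv}]=\int_0^\infty\sum_{u\in S_t}x_{uj}\,dt\le\int_0^\infty z(\delta(S_t))\,dt=\sum_{e=uw}z_e\,|c_{uv}-c_{wv}|\le Z .$$

Hence $g_v\le F+5A_v+MZ$. As $A_v\le A$, the bound (2.8) proves (c). ∎

**Corollary 2.5** *There are deterministic polynomial-time approximation algorithms with ratio 5 for CFL, ratio 4 for CFL with all $f_i=0$, and ratio 4 for $AsymT$.*

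**Proof:** Fix a client $j$. Give each edge $e$ capacity $z_e$, and join a new vertex $s$ to each $i\in V$ with capacity $x_{ij}$. Given (2.1), the constraints (2.3) for $j$ say exactly that every $s$-$v$ cut has capacity at least 1. They can therefore be separated by a minimum cut computation, and the ellipsoid method solves (LP1) in polynomial time.

For each $v\in V$, solve (LP1) with the added constraint $y_v=1$ and round the result. Return the cheapest solution found. When $v$ is open in an optimal CFL solution, the LP value is at most the optimum. Parts (b) and (a) of Theorem 2.3 give the first two ratios, and Lemma 2.2 gives the third. ∎

## A The reduction from $AsymT$ to CFL

The bandwidth formula below is from [9]. We combine it with the choice of root used there for symmetric traffic, and with the standard observation that the heavily loaded edges of a rooted tree form a subtree.

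**Proof of Lemma 2.2:** Suppose an edge of a tree splits the terminals into $L$ and $L'$. The largest valid traffic from $L$ to $L'$ is $\min\{b_{out}(L),b_{in}(L')\}$, since any sender may send to any receiver. The two directions involve different bounds, so both maxima can be attained at once. The edge therefore needs bandwidth exactly

$$\min\{b_{out}(L),b_{in}(L')\}+\min\{b_{in}(L),b_{out}(L')\}=\min\{M,\,d(L),\,d(L')\}. \tag{A.1}$$

The equality holds because the four possible sums on the left are $d(L)$, $b_{out}(W)$, $b_{in}(W)$ and $d(L')$.

*From CFL to $AsymT$.* Let $T_0$ be the tree of a CFL solution. Extend it by a shortest-path forest grown from its vertex set $V(T_0)$. By (A.1), an edge of $T_0$ needs bandwidth at most $M$. A forest edge needs at most the total demand of the terminals whose path to $T_0$ uses it. The resulting tree costs at most

$$M\sum_{e\in T_0}c_e+\sum_{j\in W}d_j\,c(j,V(T_0)),$$

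which is at most the cost of the CFL solution.

*From $AsymT$ to CFL.* Given a tree $T$, choose a vertex $r$ such that every component of $T-r$ has demand at most $d(W)/2$. To find one, root $T$ anywhere and take a deepest vertex whose subtree has at least half the demand.

Now root $T$ at $r$, and let $\ell_e$ be the demand below edge $e$. Since $\ell_e\le d(W)/2$, formula (A.1) says that $e$ needs bandwidth $\min\{M,\ell_e\}$. The values $\ell_e$ do not decrease toward the root, so $r$ and the edges with $\ell_e\ge M$ form a subtree $T_0$. Buy $T_0$, open all its vertices, and assign each terminal to the first vertex of $T_0$ on its path to $r$. This CFL solution costs at most

$$M\sum_{e\in T_0}c_e+\sum_{e\in T\setminus T_0}\ell_e\,c_e=\sum_{e\in T}c_e\min\{M,\ell_e\},$$

which is the cost of the bandwidth that $T$ needs. ∎
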